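\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SubOpt}{\mathrm{SubOpt}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}

\title{The Minimax Rate of Reward Labeling\\ for Offline Reinforcement Learning in Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In retained-label reward selection, a learner holds a reward-free offline dataset and may request $B$ noisy reward labels. For linear MDPs of dimension $d$, Zhang, Chaudhari and Castro da Silva bound the suboptimality by an offline-data term plus a label term. At constant confidence and noise level, their label term has order $(1-\gamma)^{-1}\sqrt{\kappa(\nu)d^2\log B/B}$, where $\kappa(\nu)$ measures how well a full-rank reference measure $\nu$, supplied in advance, covers the optimal policy. We give an adaptive strategy with an offline-data term of the same form and label term
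\[
O\Bigl(\frac{\sigma_r}{1-\gamma}\sqrt{\frac{\kappa\,d\,(\min\{d,\log A\}+\log(1/\delta))}{B}}\Bigr).
\]
Here $A$ is the number of actions, $\sigma_r$ is the noise level, and $\kappa$ bounds the coverage coefficient of the \emph{best} reference measure, which the learner is not given. No logarithm is hidden and the number of states does not appear. A lower bound matches this rate up to a universal constant once the effective horizon is at least $\log_2 d$. We also determine the rate of strategies that choose all labels in one batch: $\log A$ becomes $\log(dA)$. The results are statistical, and we do not claim polynomial running time.
\end{abstract}

\section{Introduction}

Logging the behavior of a system is often much cheaper than judging it. An offline dataset may hold millions of transitions while the budget pays for only a few reward labels. Reinforcement learning from limited feedback~\cite{rllf} asks where those labels should go.

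Zhang, Chaudhari and Castro da Silva~\cite{sure} study the version in which labels are kept and used to fit a reward model. Write $H=1/(1-\gamma)$. Their main theorem states that, in a linear MDP,
\begin{equation}\label{eq:old}
\SubOpt\le\Gamma_\off+2H\alpha_B\sqrt{\E_{d^{\pi^\star}}[\sigma_B^2]},\qquad
\alpha_B=\sqrt\lambda S_r+\sigma_r\sqrt{2\log(1/\delta)+d\log(1+B/\lambda)},
\end{equation}
where $\sigma_B$ is the ridge uncertainty after $B$ labels. The optimal occupancy $d^{\pi^\star}$ is unknown, so they reduce uncertainty under a reference measure $\nu$ on the dataset. Let $\kappa(\nu)$ be the least $c\ge1$ with $\Sigma(d^{\pi^\star})\preceq c\,\Sigma(\nu)$, where $\Sigma(\cdot)$ is the second moment of the features. For full-rank $\Sigma(\nu)$ and $\lambda=1$, their Corollary~1 turns the second term of \eqref{eq:old} into a rate whose noise part has order
\begin{equation}\label{eq:oldrate}
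\sigma_rH\sqrt{\kappa(\nu)\,d\,\bigl(d\log B+\log(1/\delta)\bigr)/B}.
\end{equation}

This rate loses in two places. First, it pays for guessing $\nu$. In the tree of Appendix~\ref{app:lower}, each policy has a reference measure with coefficient $1$, yet each fixed $\nu$ has coefficient $\Omega(d)$ for some policy. Second, it needs about $d^2$ labels even with two actions. Better selection cannot remove this loss from \eqref{eq:old}: if $\Sigma(d^{\pi^\star})=I/d$, then $\E_{d^{\pi^\star}}[\sigma_B^2]\ge d/(B+\lambda d)$ for every labeled set.

We remove both losses. Our first reward estimate is pessimistic enough only for the $A$ actions of a typical state. It overestimates the reward at some states, and a planner will be drawn to them. However, all state distributions of a linear MDP lie in one space of dimension $d+1$. Further labels, chosen adaptively, let an online learner in that space steer away from the overestimated states.

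Our contributions are as follows.
\begin{enumerate}
\item We replace $\kappa(\nu)$ in \eqref{eq:oldrate} by $\inf_\nu\kappa(\nu)$, and $d\log B$ by $\min\{d,\log A\}$ (Theorem~\ref{thm:main}). With a bounded number of actions, the label count falls from quadratic to linear in $d$.
\item We prove a matching lower bound (Theorem~\ref{thm:lower}). In the parameter range of the two theorems, the number of labels needed for a label error $\varepsilon\le cH$ is
\[
\Theta\bigl(\sigma_r^2H^2\kappa\,d\,(\min\{d,\log A\}+\log(1/\delta))/\varepsilon^2\bigr).
\]
\item We find the minimax rate of single-batch selection (Theorems~\ref{thm:batch} and~\ref{thm:lower}). For fixed $A$ and $\delta$, it needs $\Theta(\log d)$ times more labels.
\item Under single-policy concentrability, the concentrability coefficient affects only terms that vanish with the number of unlabeled transitions (Corollary~\ref{cor:conc}).
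\end{enumerate}

\section{Related Work}

\paragraph{Reward selection and active reward acquisition.}
The closest work is~\cite{sure}. Kong and Yang~\cite{kong} select labels from a pool under a margin condition, and Zhan et al.~\cite{zhan} select preference queries. Both query bounds are quadratic in the reward dimension. For contextual linear bandits, the designs of Zanette et al.~\cite{zdesign} and Brunskill et al.~\cite{brunskill} use $\widetilde O(d\min\{d,\log(|\mathcal S|A)\}/\varepsilon^2)$ labels in the worst case. The latter paper also has instance-dependent bounds, which we do not pursue.

For a linear bandit with $K\ge2d$ arms, Maiti, Xu and Jamieson~\cite{maiti} obtain $O(d\log(K/(d\delta))/\varepsilon^2)$ samples by following a fixed design with median elimination~\cite{evendar}. Our strategy shares this outline of a fixed design followed by an adaptive correction. Their bound does not give ours, since an MDP has $A^{|\mathcal S|}$ deterministic policies and only logged transitions can be labeled.

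\paragraph{Partially labeled offline RL.}
The bound \eqref{eq:old} builds on the analysis of Hu et al.~\cite{pds} for a given labeled set and on pessimistic value iteration~\cite{pevi}. Policy-level pessimism~\cite{pacle} pays for the norm of the mean feature rather than the mean of the norms. For labels drawn from $\nu$, this corresponds to a label term $\widetilde O(H\sqrt{\kappa(\nu)d/B})$, which still pays for guessing $\nu$. Xiong et al.~\cite{xiong} save a factor $\sqrt d$ by a union bound over a finite feature set, at the cost of the logarithm of its size.

\paragraph{Techniques.}
Huang, Chen and Jiang~\cite{huang} exploit the low-dimensional span of state occupancies. Regularized online learning over occupancies appears in~\cite{zimin}, and losses observed through an intermediate outcome are studied as mediator feedback~\cite{eldowa}. Our regularizer is a variant of Vaidya's volumetric barrier~\cite{vaidya}, which has been used for online portfolios~\cite{jezequel}. We also use exchange designs~\cite{madan}, value-aware model fitting~\cite{vaml}, covering arguments from~\cite{jin,pacle}, and outlier removal~\cite{dunagan}. The lower bounds adapt standard bandit arguments~\cite{mannor,ls}.

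\section{Problem Formulation and Preliminaries}\label{sec:prelim}

\paragraph{Preliminaries.}
The state space $\mathcal S$ is finite, of arbitrary size, and there are $A\ge2$ actions. The discount $\gamma$ and the initial distribution $\eta$ are known. Rewards lie in $[0,1]$. We write $\ip{x}{g}$ for the integral of $g$ against a measure $x$, and $|x|$ for the mass of $x$. A policy $\pi$ has normalized discounted occupancy $d^\pi$ and return $J(\pi)=H\ip{d^\pi}{r}$. The output $\hat\pi$ has $\SubOpt=\max_\pi J(\pi)-J(\hat\pi)$. Throughout, $\delta\in(0,1/8]$ and $L=\log(1/\delta)$. The letters $c,C$ denote positive universal constants.

\begin{definition}[Linear MDP~\cite{jin}]\label{def:lin}
There are known features $\phi(s,a)\in\R^d$ with $\|\phi\|_2\le1$ such that $p(\cdot\mid s,a)=\phi(s,a)^\top\omega(\cdot)$ and $r=\phi^\top\theta^\star$. The unknown parameters satisfy $\|\theta^\star\|_2\le S_r$ and $\|\omega V\|_2\le\sqrt d\,\|V\|_\infty$ for all $V:\mathcal S\to\R$, where $\omega V=\sum_s\omega(s)V(s)$.
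\end{definition}

The condition on $\omega$ is the usual normalization behind the offline guarantee that~\cite{sure} invokes.

\subsection{Retained-Label Reward Selection}

The dataset is $\cD=\{(s_i,a_i,s_i')\}_{i=1}^N$. Each pair $(s_i,a_i)$ may depend on earlier transitions, and $s_i'$ is then drawn from $p(\cdot\mid s_i,a_i)$. Put $\phi_i=\phi(s_i,a_i)$. The learner makes at most $B$ queries. Querying $i$ returns $y=\phi_i^\top\theta^\star+\xi$, where $\xi$ is centered and $\sigma_r$-sub-Gaussian given $\cD$, the past and $i$. The bounds $\sigma_r>0$ and $S_r$ are known.

We treat two query models together. Each is described by the family $\mathcal U$ of index sets that may become unavailable.
\begin{itemize}
\item With \emph{repeated queries}, a transition may be labeled again with fresh noise, and $\mathcal U=\{\emptyset\}$.
\item With \emph{single queries}, a transition is labeled at most once. Here $N>B$, and $\mathcal U$ consists of all subsets of $[N]$ of size at most $B$.
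\end{itemize}
The proof of \eqref{eq:oldrate} compares the greedy gain with its $\nu$-average in every round, so it needs the support of $\nu$ to remain available. We therefore compare with \eqref{eq:oldrate} in the first model.

\begin{definition}[Coverage]\label{def:cov}
Let $\zeta=\sigma_r^2/(S_r^2B)$ and $\Sigma(q)=\ip{q}{\phi\phi^\top}$. A nonnegative measure $q$ is \emph{$\kappa$-covered} if for every $U\in\mathcal U$ some distribution $\nu$ on $[N]\setminus U$ satisfies $\Sigma(q)\preceq\kappa(\Sigma(\nu)+\zeta I)$.
\end{definition}

With repeated queries, $d^{\pi^\star}$ is $\kappa$-covered for $\kappa=\inf_\nu\kappa(\nu)$. In particular, $\kappa=1$ if every pair that $\pi^\star$ visits occurs in $\cD$, however rarely.

\subsection{From Offline Data to a Planning Problem}

Let $\Lambda_\cD=I+\sum_i\phi_i\phi_i^\top$ and $\sigma_\off=\|\phi\|_{\Lambda_\cD^{-1}}$. For a large universal constant $C_0$, set
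\[
\iota=\log\frac{2dNH(1+S_r)(1+1/\zeta)\log(A+1)}{\delta},\qquad
\beta_\off=C_0\,dH\sqrt\iota,\qquad b=\min\{H,\beta_\off\sigma_\off\}.
\]
Our offline-data term is
\[
\Gamma_\off(\pi)=2H\beta_\off\,\E_{d^\pi}[\sigma_\off]+H/N .
\]
This is the usual bound for pessimistic value iteration, with width $\widetilde O(dH)$. In~\cite{sure} the expectation is replaced by a maximum over $\cD$. That maximum is at least as large when $\pi$ stays on pairs in $\cD$. We keep the expectation because $\pi$ may leave them.

Appendix~\ref{app:model} fits a linear model $\hat p=\phi^\top\hat\omega$ to $\cD$. In this model we give the planner three kinds of extended action $\bar a$:
\begin{itemize}
\item $(a,1)$ plays $a$ and claims its reward;
\item $(a,0)$ plays $a$ and claims nothing;
\item $\bot$ stops.
\end{itemize}
Let $\bar\phi(s,\bar a)$ equal $\phi(s,a)$ in the first case and $0$ otherwise, and let $\bar r=\bar\phi^\top\theta^\star$. Let $\bar b(s,\bar a)$ equal $b(s,a)$ in the first two cases and $0$ in the third.

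For $x(s,\bar a)\ge0$, put $\mu_x(s)=\sum_{\bar a}x(s,\bar a)$ and $x^+(s,a)=x(s,(a,0))+x(s,(a,1))$. We call $x$ a \emph{flow} if
\begin{equation}\label{eq:flow}
\mu_x=(1-\gamma)\eta+\gamma\sum_{s,a}x^+(s,a)\,\hat p(\cdot\mid s,a).
\end{equation}
Flows are the occupancies of the extended model and have mass at most one. Let $\cX_\kappa$ be the set of $\kappa$-covered flows, where $\Sigma(x)=\ip{x}{\bar\phi\bar\phi^\top}$. This set is known to the learner. It is compact and convex, and it contains the flow that stops at once. The objective is
\[
F(x)=\ip{x}{\bar r-\bar b}.
\]

\begin{proposition}[Reduction to flows]\label{prop:red}
With probability at least $1-\delta/5$ over $\cD$, the following hold.
\begin{enumerate}
\item[(a)] For every $\kappa\ge1$, every policy $\pi$ and every $\kappa$-covered $q\le d^\pi$,
\[
\max_{\cX_\kappa}F\ge(1-\gamma)J(\pi)-(1-|q|)-2\ip{d^\pi}{b}.
\]
\item[(b)] From any flow $x$ one can construct, without labels, a policy $\pi_x$ with $(1-\gamma)J(\pi_x)\ge F(x)-1/N$.
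\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:model}. It remains to maximize $F$ over $\cX_\kappa$ with few labels.

\section{Volumetric Reward Labeling}\label{sec:method}

Our strategy, \emph{volumetric reward labeling} (VRL), divides the budget into thirds. The first third gives a mildly pessimistic reward estimate. The second is spent adaptively to correct it, in $O(L)$ separate runs. The last selects the best run. Appendix~\ref{app:alg} lists all steps and parameters.

\subsection{The Suboptimality Bound}

\begin{theorem}[Optimal label term]\label{thm:main}
Let $\kappa\ge1$ and $B\ge12(d+L)$. Suppose that $\sigma_r\ge1/2$ or $B\ge d(d+L)$. In either query model, with probability at least $1-\delta$, the output $\hat\pi$ of VRL satisfies
\begin{equation}\label{eq:main}
J(\pi)-J(\hat\pi)\le
\underbrace{\Gamma_\off(\pi)+H(1-|q|)}_{\text{offline-data term}}
+\underbrace{C\sigma_rH\sqrt{\frac{\kappa\,d\,(\min\{d,\log A\}+L)}{B}}}_{\text{label term}}
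\end{equation}
for every policy $\pi$ and every $\kappa$-covered $q\le d^\pi$. In particular, if $d^{\pi^\star}$ is $\kappa$-covered, then $\SubOpt$ is at most $\Gamma_\off(\pi^\star)$ plus the label term.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The case $\sigma_r=1/2$ includes all labels with values in $[0,1]$. The measure $q$ lets us discard a poorly covered part of $d^\pi$ and pay only for its mass.

The next result chooses all labels before seeing any, and has no condition on the noise level. It already improves \eqref{eq:oldrate} for every $A$.

\begin{theorem}[Single-batch selection]\label{thm:batch}
For every $\kappa\ge1$, $\sigma_r>0$ and $B\ge2d$, a single-batch strategy satisfies the conclusion of Theorem~\ref{thm:main} with $\log(dA)$ in place of $\log A$.
\end{theorem}

\subsection{A Volumetric Potential on State Marginals}

Fix $\cX=\cX_\kappa$, and discard the states to which no $x\in\cX$ gives mass. By \eqref{eq:flow}, the marginals $\mu_x$ span a space $\mathcal W$ of dimension $m\le d+1$. Choose vectors $w(s)\in\R^m$ with $\mathcal W=\{s\mapsto w(s)^\top v:v\in\R^m\}$. For a positive measure $\mu$, define
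\[
G(\mu)=\sum_s\frac{w(s)w(s)^\top}{\mu(s)},\qquad
\Psi(\mu)=\log\det G(\mu),\qquad
\tau_\mu(s)=\frac{w(s)^\top G(\mu)^{-1}w(s)}{\mu(s)}.
\]
Set $\Psi(\mu)=\infty$ if $\mu$ vanishes somewhere. The leverages $\tau_\mu(s)$ are positive and sum to $m$. Let $D_\Psi$ be the Bregman divergence of $\Psi$.

\begin{lemma}[Volumetric potential]\label{lem:vol}
The function $x\mapsto\Psi(\mu_x)$ has a minimizer $x_0\in\cX$, whose marginal $\mu_0$ is positive. Moreover:
\begin{enumerate}
\item[(a)] For positive $\mu,\mu'$ and $z=\mu'/\mu$, we have $D_\Psi(\mu',\mu)\ge\sum_s\tau_\mu(s)\,(z(s)-1-\log z(s))$. In particular, $\Psi$ is convex.
\item[(b)] For $x\in\cX$, we have $\Psi(\mu_0)-m\log2\le\Psi(\mu_x+\mu_0)\le\Psi(\mu_0)$.
\item[(c)] For $x\in\cX$, we have $\sum_s\mu_x(s)^2/\mu_0(s)\le m$.
\end{enumerate}
\end{lemma}

VRL follows the regularized leader with regularizer $\Psi(\mu_x+\mu_0)$. In each round it draws one label from a reference measure that covers the average of the current flow and $x_0$. Part~(b) bounds the range of the regularizer by $O(d)$. The variance of our loss estimate at a state is proportional to its leverage, which part~(a) cancels. Thus $T$ rounds leave an error of order $\sigma_r\sqrt{\kappa d/T}$, with no logarithm.

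\subsection{Choosing the Coverage Parameter}

For independent data with single-policy concentrability, a universal value of $\kappa$ suffices.

\begin{corollary}[Concentrability]\label{cor:conc}
Suppose the pairs $(s_i,a_i)$ are i.i.d.\ from $d_\cD$, and fix a policy with $d^\pi\le C^\star d_\cD$. Let $B'=0$ for repeated queries and $B'=B$ for single queries. Under the conditions of Theorem~\ref{thm:main}, VRL with $\kappa=6$ satisfies, with probability at least $1-2\delta$,
\[
J(\pi)-J(\hat\pi)\le\Gamma_\off(\pi)
+\frac{8HC^\star d\log(e+1/\zeta)\,(B'+\log\frac{2d}\delta)}{N}
+C\sigma_rH\sqrt{\frac{d(\min\{d,\log A\}+L)}{B}}.
\]
\end{corollary}

In general, the input $\kappa$ can be dropped at a logarithmic price.

\begin{corollary}[Unknown coverage]\label{cor:adapt}
Let $\sigma_r\ge1/2$ and $B\ge12(d+L)$. There is a strategy that is not given $\kappa$ and, with probability at least $1-\delta$, satisfies \eqref{eq:main} for all $\kappa\ge1$, with the label term multiplied by $\log^{3/2}(2\kappa)$.
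\end{corollary}

\section{Matching Lower Bounds}

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Let $d\ge192$, $A\ge2$, $H\ge\log_2d$, $\kappa\ge1$, $\sigma_r>0$, $B\ge1$ and $S_r=\sqrt d$. Consider any strategy in either query model, even one that knows $p$. There are a linear MDP with $\mathcal N(0,\sigma_r^2)$ label noise and a dataset such that every policy's occupancy is $\kappa$-covered and, with probability greater than $\delta$,
\[
\SubOpt\ge cH\min\Bigl\{1,\ \sigma_r\sqrt{\frac{\kappa\,d\,(\min\{d,\log A\}+L)}{B}}\Bigr\}.
\]
The dataset can be chosen to make $\sup_\pi\Gamma_\off(\pi)$ arbitrarily small. For single-batch strategies, the same holds with $\log(dA)$ in place of $\log A$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since $\SubOpt\le H$ always, the label terms of Theorems~\ref{thm:main} and~\ref{thm:batch} are optimal up to universal constants in this range.

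\section{Discussion and Conclusion}

In a linear MDP, reward selection does not require a good advance guess of the optimal occupancy. It is enough that the dataset supports some measure covering it. The dimension enters the label count linearly when there are few actions, and quadratically only when there are exponentially many. For a bounded number of actions, adapting to observed labels saves a factor of order $\log d$ in the worst case. Attaining the adaptive rate in polynomial time remains open.

\appendix

\section{The VRL Algorithm}\label{app:alg}

An \emph{exchange design} of size $n$ is a list of $n$ available transitions, distinct in the single-query model, with the following property. No replacement of one entry by an available transition increases the determinant of
\[
\Lambda=n\zeta I+\sum_{i\in\text{list}}\phi_i\phi_i^\top .
\]
Labeling the list gives the ridge estimate $\hat\theta=\Lambda^{-1}\sum_i\phi_iy_i$. Its uncertainty is $u=\|\bar\phi\|_{\Lambda^{-1}}$.

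\paragraph{Single-batch rule.}
Label an exchange design of size $B$. Return $\pi_{\hat x}$, where $\hat x$ maximizes $\ip{x}{\bar\phi^\top\hat\theta-\bar b}$ over $\cX$.

\paragraph{VRL.}
If $\log A\ge d$, use the single-batch rule. Otherwise set
\begin{gather*}
n=\lfloor B/3\rfloor,\qquad k=\lceil\log_2(5/\delta)\rceil,\qquad T=\lfloor n/k\rfloor,\qquad \Phi=3\kappa d/n,\qquad L_A=\log(10A/\delta),\\
t=\sigma_r\sqrt{L_A/\Phi},\qquad \bar z=\sqrt{32\log(10\cdot5^d/\delta)},\qquad \rho=\sqrt{m/(\kappa\sigma_r^2T)}.
\end{gather*}
The condition $B\ge12(d+L)$ ensures $n\ge2d$ and $T\ge1$.

\begin{enumerate}
\item \textbf{Initial estimate.} Label an exchange design of size $n$. Define
\[
\tilde r=\operatorname{clip}_{[0,1]}\bigl(\bar\phi^\top\hat\theta-\min\{tu^2/2,\ \sigma_r\bar zu\}\bigr),\qquad
\tilde F(x)=\ip{x}{\tilde r-\bar b}.
\]
Set $\theta^\circ=0$ if $\sigma_r\ge1/2$, and $\theta^\circ=\hat\theta$ otherwise.

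\item \textbf{Adaptive correction.} Perform $k$ runs. Each run executes the following for $j=1,\dots,T$ and outputs $\bar x=T^{-1}\sum_{j=1}^Tx_j$.
\begin{enumerate}
\item Choose
\[
x_j\in\arg\min_{x\in\cX}\Bigl\{\Psi(\mu_x+\mu_0)+\rho\sum_{l=1}^{j-1}\ip{\mu_x}{\bar\ell_l}-\rho j\tilde F(x)\Bigr\}.
\]
Put $\mu_j=\mu_{x_j}$, $\tilde x_j=x_j+x_0$, $\tilde\mu_j=\mu_j+\mu_0$ and $\tau_j=\tau_{\tilde\mu_j}$. Let $f_j(s)$ and $\tilde r_j(s)$ be the means of $\bar\phi(s,\cdot)$ and $\tilde r(s,\cdot)$ under $\tilde x_j(s,\cdot)/\tilde\mu_j(s)$.

\item Choose a distribution $\nu_j$ on the available transitions such that $\Sigma(\tilde x_j)\preceq2\kappa\Sigma_j$, where $\Sigma_j=\Sigma(\nu_j)+\zeta I$. It exists because $\tilde x_j/2\in\cX$. Query $i\sim\nu_j$, observe $y$, and set
\[
\vartheta_j=\Sigma_j^{-1}\bigl[\Sigma(\nu_j)\theta^\circ+\phi_i(y-\phi_i^\top\theta^\circ)\bigr].
\]

\item Set $\hat\ell_j=\Pi_j(\tilde r_j-f_j^\top\vartheta_j)$, where
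\[
(\Pi_jg)(s)=\frac{w(s)^\top G(\tilde\mu_j)^{-1}\sum_{s'}w(s')g(s')}{\tilde\mu_j(s)}.
\]
Obtain $\bar\ell_j(s)$ by clipping $\hat\ell_j(s)$ at $\pm\tau_j(s)/(2\rho\tilde\mu_j(s))$.
\end{enumerate}

\item \textbf{Validation.} Label a new exchange design of size $n$, with estimate $\hat\theta'$. Let $\hat x$ maximize $\ip{\bar x}{\bar\phi^\top\hat\theta'-\bar b}$ among the $k$ outputs. Return $\pi_{\hat x}$.
\end{enumerate}

\section{Derivations for Section~\ref{sec:prelim}}\label{app:model}

\subsection{Fitting the model}

Let $\mathcal L$ be the set of linear functions of $\phi$ with sup norm at most $3H^2$. Let $\mathcal B$ be the set of functions $\min\{H,\|K\phi\|_2\}$ with $K\in\R^{d\times d}$ and $\|K\|_{\rm op}\le\beta_\off$. Then $b\in\mathcal B$.

Put $k_0=N(1+S_r)\log(A+1)$. For a function $Q(s,a)$, the softmax policy $\pi_Q$ plays $a$ with probability $e^{k_0Q(s,a)}/(1+\sum_{a'}e^{k_0Q(s,a')})$ and otherwise stops. The test class $\mathcal V$ consists of the functions $V:\mathcal S\to[0,H]$ of either form
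\begin{align}
V(s)&=\max\Bigl\{0,\ \max_a\bigl([l_1-\phi^\top M\phi]_+-b'+l_2\bigr)(s,a)\Bigr\},\label{eq:type1}\\
V(s)&=\sum_a\pi_{l_2+v_0b'}(a\mid s)\,l_1(s,a),\label{eq:type2}
\end{align}
with $l_1,l_2\in\mathcal L$, $b'\in\mathcal B$, $|v_0|\le1$ and $0\preceq M\preceq I/\zeta$. This class does not depend on the observed transitions. Define
\[
\mathrm{Res}_{\omega'}(V)=\Bigl\|\sum_i\phi_i\bigl(V(s_i')-\phi_i^\top\omega'V\bigr)\Bigr\|_{\Lambda_\cD^{-1}}.
\]
Call $\omega'$ valid if $\phi^\top\omega'$ is a transition kernel and $\omega'$ obeys the normalization in Definition~\ref{def:lin}. Let $\hat\omega$ be any valid parameter with $\sup_{V\in\mathcal V}\mathrm{Res}_{\hat\omega}(V)\le\beta_\off/4$. If there is none, take any valid parameter.

\begin{lemma}\label{lem:fit}
With probability at least $1-\delta/5$, we have $|(\hat p-p)V|\le b$ pointwise for all $V\in\mathcal V$.
\end{lemma}

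\begin{proof}
The parameters of $\mathcal V$ range over norm balls of total dimension $O(d^2)$. We use the sup norm on $\mathcal L$ and the operator norm on matrices. The softmax map is $2k_0$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence changing every parameter by at most $\epsilon$ changes $V$ by at most $Ck_0H^3\epsilon$. It follows that $\mathcal V$ contains a $(1/N)$-net in sup norm of log-cardinality at most $Cd^2(\iota+\log C_0)$.

For fixed $V$ with values in $[0,H]$, the self-normalized inequality \cite[Theorem~1]{abbasi} gives
\[
\mathrm{Res}_\omega(V)^2\le H^2\bigl(2\log(1/\delta')+d\log(1+N)\bigr)
\]
with probability at least $1-\delta'$. Moving $V$ by $1/N$ changes $\mathrm{Res}_\omega(V)$ by at most $2$. By a union bound, with probability at least $1-\delta/5$,
\[
\sup_{\mathcal V}\mathrm{Res}_\omega\le CdH\sqrt{\iota+\log C_0}\le\beta_\off/4,
\]
provided $C_0$ is large enough.

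On this event both $\omega$ and $\hat\omega$ satisfy the residual constraint. For $v=(\hat\omega-\omega)V$,
\[
\|v\|_{\Lambda_\cD}\le\|(\Lambda_\cD-I)v\|_{\Lambda_\cD^{-1}}+\|v\|_2\le\beta_\off/2+2\sqrt dH\le\beta_\off .
\]
Thus $|(\hat p-p)V|\le\beta_\off\sigma_\off$. Also $|(\hat p-p)V|\le H$, since $p$ and $\hat p$ are both kernels.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:red}}

Work on the event of Lemma~\ref{lem:fit}.

\paragraph{Part (a).}
Introduce a multiplier $M_U\succeq0$ for each $U\in\mathcal U$, and write $M=\sum_UM_U$. Flows $x$ and distributions $\nu_U$ on $[N]\setminus U$ range over compact convex sets. The minimax theorem therefore gives
\[
\max_{\cX_\kappa}F=\inf_{(M_U)}\ \max_{x,(\nu_U)}\Bigl\{F(x)-\tr(M\Sigma(x))+\kappa\sum_U\tr\bigl(M_U(\Sigma(\nu_U)+\zeta I)\bigr)\Bigr\}.
\]
Fix the multipliers. We show that the inner maximum is at least $\ip qr-2\ip{d^\pi}b$.

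Choose the $\nu_U$ that witness the coverage of $q$. The last term is then at least $\max\{\tr(M\Sigma(q)),\zeta\tr M\}$. The maximum of the first two terms over flows is $(1-\gamma)\ip\eta{V_M}$. Here $V_M$ is the optimal value in the model $\hat p$, with stopping, for the reward $r_M-b$, where $r_M=[r-\phi^\top M\phi]_+$. Note that $0\le V_M\le H$.

If $\zeta\tr M>1$, the inner maximum exceeds $1\ge\ip qr$. Otherwise the Bellman equation puts $V_M$ in the form \eqref{eq:type1}, with $l_1=r$ and $l_2=\gamma\hat pV_M$. Hence, for all $(s,a)$,
\[
V_M(s)\ge(r_M-b+\gamma\hat pV_M)(s,a)\ge(r_M-2b+\gamma pV_M)(s,a).
\]
Integrate against $d^\pi$, and use $r_M\ge0$ and $q\le d^\pi$:
\[
(1-\gamma)\ip\eta{V_M}\ge\ip{d^\pi}{r_M-2b}\ge\ip qr-\tr(M\Sigma(q))-2\ip{d^\pi}b.
\]
This proves the bound on the inner maximum. Finally, $\ip qr\ge(1-\gamma)J(\pi)-(1-|q|)$.

\paragraph{Part (b).}
Let $\psi(x)=(\ip{x^+}\phi,\ip{x^+}b)\in\R^{d+1}$. Since $r\ge0$, we have $F(x)\le(\theta^\star,-1)^\top\psi(x)$. By \eqref{eq:flow}, every flow and every $V$ satisfy
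\begin{equation}\label{eq:flowid}
(1-\gamma)\ip\eta V=\ip{\mu_x}V-\gamma\ip{x^+}{\hat pV}.
\end{equation}
Let $x_Q$ be the flow of $\pi_Q$, with all rewards claimed. Let $\mathcal K$ be the convex hull of the points $\psi(x_Q)$ with $Q=l+v_0b$, $l\in\mathcal L$ and $|v_0|\le1$. This set is compact and known to the learner.

We first show that $\psi(x)$ is close to $\mathcal K$. Fix a unit vector $(v,v_0)\in\R^{d+1}$. Let $V$ and $Q$ be the optimal value functions in the model $\hat p$, with stopping, for the reward $\phi^\top v+v_0b$. Then $0\le V\le2H^2$, so $Q=l+v_0b$ with $l\in\mathcal L$. At every state, the mean of $Q$ under $\pi_Q$, counting $0$ for stopping, is at least $V(s)-\log(A+1)/k_0$. By \eqref{eq:flowid},
\[
(v,v_0)^\top\psi(x_Q)\ge(1-\gamma)\ip\eta V-\frac{\log(A+1)}{k_0}\ge(v,v_0)^\top\psi(x)-\frac1{N(1+S_r)}.
\]
By separation, $\psi(x)$ is within distance $1/(N(1+S_r))$ of a convex combination of points $\psi(x_Q)$. Let $\pi_x$ draw $Q$ with these weights at time zero and follow $\pi_Q$. After a stop it acts arbitrarily.

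Let $V'$ be the value of $\pi_Q$ in the true MDP when stopping earns zero. It has the form \eqref{eq:type2}, with $l_1=r+\gamma pV'$. By \eqref{eq:flowid} and Lemma~\ref{lem:fit},
\[
(1-\gamma)\ip\eta{V'}=\ip{x_Q^+}{r+\gamma(p-\hat p)V'}\ge(\theta^\star,-1)^\top\psi(x_Q).
\]
Rewards earned after a stop are nonnegative. Averaging over $Q$ and using $\|(\theta^\star,-1)\|_2\le1+S_r$ proves (b). \qed

\section{Proofs and Auxiliary Results for Section~\ref{sec:method}}

In Appendices~\ref{app:vol}--\ref{app:main} we condition on $\cD$. Fix a maximizer $x^\star$ of $F$ over $\cX$, with marginal $\mu^\star$. Neither $x^\star$ nor $x_0$ depends on the labels. The only property of $\zeta$ used in these subsections is $0<\zeta\le\sigma_r^2/(S_r^2B)$.

\subsection{Proof of Lemma~\ref{lem:vol}}\label{app:vol}

By convexity, some flow in $\cX$ has a positive marginal. For $0<\mu\le1$ and each $s$,
\[
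G(\mu)\succeq\sum_{s'}w(s')w(s')^\top+\bigl(1/\mu(s)-1\bigr)w(s)w(s)^\top.
\]
The first matrix is positive definite and $w(s)\ne0$. So $\Psi(\mu)\to\infty$ as $\mu(s)\to0$, and a minimizer with positive marginal exists. Differentiation gives $\partial\Psi/\partial\mu(s)=-\tau_\mu(s)/\mu(s)$.

(a) This is the determinant inequality of Ball and Barthe~\cite{barthe}, whose short proof we include. Put $v_s=G(\mu)^{-1/2}w(s)/\sqrt{\mu(s)}$. Then $\sum_sv_sv_s^\top=I$ and $\|v_s\|_2^2=\tau_\mu(s)$. Let $(e_l)$ be an orthonormal eigenbasis of $\sum_sv_sv_s^\top/z(s)$. Jensen's inequality gives
\[
\Psi(\mu')-\Psi(\mu)=\sum_l\log\sum_s\frac{(v_s^\top e_l)^2}{z(s)}\ge-\sum_s\tau_\mu(s)\log z(s).
\]
Now add $-\nabla\Psi(\mu)^\top(\mu'-\mu)=\sum_s\tau_\mu(s)(z(s)-1)$.

(b) The upper bound holds because $\Psi$ decreases in each coordinate. For the lower bound, note that $\Psi(\mu_x+\mu_0)=\Psi((\mu_x+\mu_0)/2)-m\log2$ and $(x+x_0)/2\in\cX$.

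(c) Write $\mu=\mu_x=w^\top v$ and $\chi=\sum_s\mu^2/\mu_0=v^\top G(\mu_0)v$. First-order optimality of $x_0$ gives $\sum_s\tau_{\mu_0}\mu/\mu_0\le m$. Cauchy--Schwarz gives $\mu(s)^2/\mu_0(s)\le\chi\,\tau_{\mu_0}(s)$. Applying Cauchy--Schwarz again,
\[
\chi^2\le|\mu|\sum_s\frac{\mu^3}{\mu_0^2}\le\chi\sum_s\frac{\tau_{\mu_0}\mu}{\mu_0}\le\chi m .
\]
Hence $\chi\le m$. \qed

\subsection{Exchange designs}

\begin{lemma}\label{lem:design}
Consider an exchange design of size $n\ge2d$, labeled within the total budget $B$.
\begin{enumerate}
\item[(a)] Every transition available afterwards has $\|\phi_i\|^2_{\Lambda^{-1}}\le2d/n$. Every $x\in\cX_\kappa$ satisfies
\[
\|\ip x{\bar\phi}\|_{\Lambda^{-1}}^2\le\ip x{u^2}\le3\kappa d/n.
\]
\item[(b)] For every $v\ne0$ fixed before these labels are seen,
\[
\E\exp\Bigl(\frac{(v^\top(\hat\theta-\theta^\star))^2}{8\sigma_r^2\|v\|^2_{\Lambda^{-1}}}\Bigr)\le2 .
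\]
\item[(c)] With probability at least $1-\delta/5$, we have $\|\hat\theta-\theta^\star\|_\Lambda\le\sigma_r\bar z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Append $i$ to the list, and let $\Lambda_+=\Lambda+\phi_i\phi_i^\top$. Deleting entry $l$ multiplies $\det\Lambda_+$ by $1-\|\phi_l\|^2_{\Lambda_+^{-1}}$. By the exchange property, $i$ has the smallest of the $n+1$ numbers $\|\phi_l\|^2_{\Lambda_+^{-1}}$, whose sum is at most $d$. So $z=\|\phi_i\|_{\Lambda^{-1}}^2$ satisfies $z/(1+z)\le d/(n+1)$, which gives $z\le2d/n$.

Now let $\nu$ be a distribution on the available transitions that covers $x$. Since $\Lambda\succeq n\zeta I$,
\[
\ip x{u^2}\le\kappa\tr\bigl((\Sigma(\nu)+\zeta I)\Lambda^{-1}\bigr)\le\kappa(2d/n+d/n).
\]
The remaining inequality follows from Cauchy--Schwarz and $|x|\le1$.

(b) We have $\hat\theta-\theta^\star=\Lambda^{-1}\sum_i\phi_i\xi_i-n\zeta\Lambda^{-1}\theta^\star$. Take the inner product with $v$ and divide by $\sigma_r\|v\|_{\Lambda^{-1}}$. The first term becomes a $1$-sub-Gaussian variable $Y$. The second has absolute value at most $\sqrt{n\zeta}S_r/\sigma_r\le1$. Finally, $\E e^{(|Y|+1)^2/8}\le e^{1/4}\E e^{Y^2/4}\le e^{1/4}\sqrt2\le2$.

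(c) The sphere $\|v\|_{\Lambda^{-1}}=1$ has a $1/2$-net of size at most $5^d$. The norm $\|\hat\theta-\theta^\star\|_\Lambda$ is at most twice the maximum of $v^\top(\hat\theta-\theta^\star)$ over this net. Apply (b), Markov's inequality and a union bound.
\end{proof}

Define the normalized error at a state, with $0/0=0$, by
\[
Z(s)=\max_a\frac{|\phi(s,a)^\top(\hat\theta-\theta^\star)|}{\sigma_r\|\phi(s,a)\|_{\Lambda^{-1}}}.
\]
Part (b) gives $\E e^{Z(s)^2/8}\le2A$. On the event in (c), $Z\le\bar z\le C\sqrt{d+L}$ at every state.

\subsection{Proof of Theorem~\ref{thm:batch}}

With probability at least $1-2\delta/5$, both $Z\le\bar z$ and $\ip{\mu_0}{e^{Z^2/8}}\le10A/\delta$. For every $x\in\cX$, Jensen's inequality, Cauchy--Schwarz and Lemma~\ref{lem:vol}(c) then give
\[
e^{\ip{\mu_x}{Z^2}/16}\le1+\ip{\mu_x}{e^{Z^2/16}}\le1+\sqrt{10mA/\delta}.
\]
Hence $\ip{\mu_x}{Z^2}\le C(\min\{d,\log(dA)\}+L)$. By Lemma~\ref{lem:design}(a),
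\[
|\ip x{\bar\phi^\top(\hat\theta-\theta^\star)}|\le\sigma_r\sqrt{\ip x{u^2}\ip{\mu_x}{Z^2}}
\le C\sigma_r\sqrt{\kappa d(\min\{d,\log(dA)\}+L)/B}.
\]
The gap $F(x^\star)-F(\hat x)$ is at most twice this bound. Proposition~\ref{prop:red} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The case $\log A\ge d$ follows from Theorem~\ref{thm:batch}, so assume $\log A<d$.

\paragraph{Step 1: the initial estimate.}
The measure $\mu'=(\mu^\star+\mu_0)/2$ does not depend on the labels. Jensen's inequality gives $e^{\ip{\mu'}{Z^2}/8}\le1-|\mu'|+\ip{\mu'}{e^{Z^2/8}}$, and the right side has mean at most $2A$. Thus, with probability at least $1-2\delta/5$,
\[
\ip{\mu^\star+\mu_0}{Z^2}\le16L_A,\qquad\|\hat\theta-\theta^\star\|_\Lambda\le\sigma_r\bar z .
\]
Condition on initial labels for which both inequalities hold.

Put $e(s)=\sigma_r^2Z(s)^2/(2t)$. Then $|\bar\phi^\top(\hat\theta-\theta^\star)|\le\sigma_ruZ\le\min\{tu^2/2+e,\ \sigma_r\bar zu\}$. Clipping to $[0,1]$ moves an estimate toward $\bar r$, so
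\begin{equation}\label{eq:env}
-tu^2-e\le\tilde r-\bar r\le e,\qquad|\tilde r-\bar r|\le\min\{1,2\sigma_r\bar zu\}.
\end{equation}
The upper envelope $e$ depends on the state alone. By Lemma~\ref{lem:design}(a),
\begin{equation}\label{eq:E1}
\varepsilon_0:=t\ip{x^\star+x_0}{u^2}+2\ip{\mu^\star+\mu_0}e\le2t\Phi+16\sigma_r^2L_A/t=18\sigma_r\sqrt{\Phi L_A}.
\end{equation}
Also, for all $x\in\cX$ and all available transitions $i$,
\begin{equation}\label{eq:scale}
\ip x{(\tilde r-\bar r)^2}\le C\kappa\sigma_r^2,\qquad|\phi_i^\top(\theta^\circ-\theta^\star)|\le C\sigma_r .
\end{equation}
Indeed, if $\sigma_r\ge1/2$, both left sides are at most $1$. Otherwise they are at most $4\sigma_r^2\bar z^2\Phi$ and $\sigma_r\bar z\sqrt{2d/n}$, and $B\ge d(d+L)$ gives $\bar z^2d/n\le C$.

\paragraph{Step 2: second moment of the loss estimate.}
Fix one run and condition on all earlier runs. Let $\E_j$ denote expectation given everything before the $j$-th query is drawn. Define the loss
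\[
\ell_j=\tilde r_j-f_j^\top\theta^\star .
\]
It is the mean of $\tilde r-\bar r$ given the state, under $\tilde x_j$. Hence
\begin{equation}\label{eq:loss}
\ell_j\le e,\qquad\ip{\tilde\mu_j}{\ell_j}=\ip{\tilde x_j}{\tilde r-\bar r},\qquad\ip{\tilde\mu_j}{\ell_j^2}\le C\kappa\sigma_r^2 .
\end{equation}
For any vector $v$, Jensen's inequality gives $\ip{\tilde\mu_j}{(f_j^\top v)^2}\le v^\top\Sigma(\tilde x_j)v\le2\kappa\|v\|_{\Sigma_j}^2$. By Cauchy--Schwarz, every function $g$ on states therefore satisfies
\begin{equation}\label{eq:transfer}
\Bigl\|\sum_sg(s)f_j(s)\Bigr\|^2_{\Sigma_j^{-1}}\le2\kappa\sum_s\frac{g(s)^2}{\tilde\mu_j(s)}.
\end{equation}

The estimate $\vartheta_j$ has mean $\theta^\star-\zeta\Sigma_j^{-1}\theta^\star$, and
\begin{equation}\label{eq:ridge}
\|\zeta\Sigma_j^{-1}\theta^\star\|_{\Sigma_j}\le\sqrt\zeta S_r\le\sigma_r/\sqrt B.
\end{equation}
By \eqref{eq:scale}, the second moment of $y-\phi_i^\top\theta^\circ$ given $i$ is at most $C\sigma_r^2$. So the covariance of $\vartheta_j$ is at most $C\sigma_r^2\Sigma_j^{-1}\Sigma(\nu_j)\Sigma_j^{-1}$. Together with \eqref{eq:ridge}, this yields
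\begin{equation}\label{eq:cov}
\E_j(\vartheta_j-\theta^\star)(\vartheta_j-\theta^\star)^\top\preceq C\sigma_r^2\Sigma_j^{-1}.
\end{equation}

Write $(\Pi_jg)(s)=\sum_{s'}K_s(s')g(s')$. The definition of $G$ gives the two identities
\begin{equation}\label{eq:proj}
\sum_{s'}\frac{K_s(s')^2}{\tilde\mu_j(s')}=\frac{\tau_j(s)}{\tilde\mu_j(s)},\qquad
\ip h{\Pi_jg}=\ip hg\quad\text{for }h\in\mathcal W .
\end{equation}
Now $\hat\ell_j=\Pi_j\ell_j-\Pi_j(f_j^\top(\vartheta_j-\theta^\star))$. Bound the first term by Cauchy--Schwarz and \eqref{eq:loss}. Bound the second by \eqref{eq:cov} and \eqref{eq:transfer} with $g=K_s$. With the first identity in \eqref{eq:proj}, we obtain
\begin{equation}\label{eq:var}
\E_j\hat\ell_j(s)^2\le W\,\frac{\tau_j(s)}{\tilde\mu_j(s)},\qquad W=C\kappa\sigma_r^2 .
\end{equation}

\paragraph{Step 3: bias of the loss estimate.}
Since $[|y|-a]_+\le y^2/(4a)$ for $a>0$, inequality \eqref{eq:var} gives $\E_j|\bar\ell_j(s)-\hat\ell_j(s)|\le\rho W/2$ at every state.

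Let $h=\mu_j-\mu^\star\in\mathcal W$. Then $\sum_s|h(s)|\le2$. By Lemma~\ref{lem:vol}(c),
\[
\sum_s\frac{h^2}{\tilde\mu_j}\le|\mu_j|+\sum_s\frac{(\mu^\star)^2}{\mu_0}\le2m.
\]
The second identity in \eqref{eq:proj} gives $\ip h{\E_j\hat\ell_j-\ell_j}=\bigl(\sum_sh(s)f_j(s)\bigr)^\top\zeta\Sigma_j^{-1}\theta^\star$. Using \eqref{eq:transfer} and \eqref{eq:ridge}, we conclude that
\begin{equation}\label{eq:bias}
|\ip{\mu_j-\mu^\star}{\E_j\bar\ell_j-\ell_j}|\le\rho W+2\sigma_r\sqrt{\kappa m/B}.
\end{equation}

\paragraph{Step 4: regret of the regularized leader.}
Define
\[
P_j(x)=\Psi(\mu_x+\mu_0)+\rho\sum_{l=1}^j\bigl(\ip{\mu_x}{\bar\ell_l}-\tilde F(x)\bigr).
\]
The flow $x_j$ minimizes $P_{j-1}-\rho\tilde F$. First-order optimality gives, for every $x\in\cX$,
\[
P_j(x)\ge P_{j-1}(x_j)+\rho\bigl(\ip{\mu_j}{\bar\ell_j}-\tilde F(x_j)\bigr)
+\Bigl[D_\Psi(\mu_x+\mu_0,\tilde\mu_j)+\rho\ip{\mu_x-\mu_j}{\bar\ell_j}\Bigr].
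\]
Put $z=(\mu_x+\mu_0)/\tilde\mu_j$ and $g=\rho\bar\ell_j\tilde\mu_j/\tau_j$. Clipping ensures $|g|\le1/2$. Apply Lemma~\ref{lem:vol}(a), and then minimize over $z>0$ at each state. The bracket is at least
\[
\sum_s\tau_j\bigl((1+g)(z-1)-\log z\bigr)\ge\sum_s\tau_j\bigl(\log(1+g)-g\bigr)\ge-\sum_s\tau_jg^2 .
\]
By \eqref{eq:var}, $\E_j\sum_s\tau_jg^2\le\rho^2W|\tilde\mu_j|\le2\rho^2W$.

Telescope the resulting inequalities for $\min_\cX P_j$, and use $\min_\cX P_T\le P_T(x^\star)$ and Lemma~\ref{lem:vol}(b). This gives
\[
\E\sum_{j=1}^T\bigl[\ip{\mu_j-\mu^\star}{\bar\ell_j}+\tilde F(x^\star)-\tilde F(x_j)\bigr]\le\frac{m\log2}\rho+2\rho WT .
\]
By \eqref{eq:bias}, the choice of $\rho$, and $T\le B$,
\begin{equation}\label{eq:regret}
\frac1T\,\E\sum_{j=1}^T\bigl[\ip{\mu_j-\mu^\star}{\ell_j}+\tilde F(x^\star)-\tilde F(x_j)\bigr]\le C\sigma_r\sqrt{\kappa m/T}.
\end{equation}

\paragraph{Step 5: from regret to the true objective.}
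Write $\mu_j-\mu^\star=\tilde\mu_j-(\mu^\star+\mu_0)$. Then \eqref{eq:loss} gives
\[
\ip{\mu_j-\mu^\star}{\ell_j}\ge\ip{x_j+x_0}{\tilde r-\bar r}-\ip{\mu^\star+\mu_0}e .
\]
Since $\tilde F(x)=F(x)+\ip x{\tilde r-\bar r}$, the estimation error at $x_j$ cancels in each bracket of \eqref{eq:regret}. That bracket is at least
\[
F(x^\star)-F(x_j)+\ip{x^\star+x_0}{\tilde r-\bar r}-\ip{\mu^\star+\mu_0}e\ \ge\ F(x^\star)-F(x_j)-\varepsilon_0,
\]
where we used \eqref{eq:env}. Now apply \eqref{eq:E1}, $m\le2d$ and $T\ge cB/L$:
\[
\E[F(x^\star)-F(\bar x)]\le\varepsilon_1:=C\sigma_r\sqrt{\kappa d(\log A+L)/B}.
\]

\paragraph{Step 6: validation.}
The gap $F(x^\star)-F(\bar x)$ is nonnegative because $\bar x\in\cX$. By Markov's inequality, each run has gap at most $2\varepsilon_1$ with conditional probability at least $1/2$. So some run does, except with probability $2^{-k}\le\delta/5$.

By Lemma~\ref{lem:design}(a,b), with probability at least $1-\delta/5$, all $k$ validation estimates are accurate to within $\sigma_r\sqrt{8\Phi\log(10k/\delta)}\le C\varepsilon_1$. Including Step 1, we have $F(x^\star)-F(\hat x)\le C\varepsilon_1$ with probability at least $1-4\delta/5$ given $\cD$. The strategy uses $2n+kT\le B$ labels. Proposition~\ref{prop:red} now gives \eqref{eq:main}. \qed

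\subsection{Proof of Corollary~\ref{cor:conc}}

Put $n^\star=N/C^\star$ and $R=n^\star/(8(B'+\log(2d/\delta)))$. If $R<1$, the claimed bound exceeds $H$, so assume $R\ge1$.

Start from $q=d^\pi$ and write $M_q=\Sigma(q)+\zeta I$. While some pair in the support of $q$ has $\|\phi\|^2_{M_q^{-1}}>R$, delete it. Deleting a pair of mass $a$ multiplies $\det M_q$ by at most $1-aR\le e^{-aR}$. The determinant stays in $[\zeta^d,(1+\zeta)^d]$, so the final measure satisfies
\[
1-|q|\le d\log(1+1/\zeta)/R.
\]
By Theorem~\ref{thm:main}, it suffices to show that $q$ is $6$-covered with probability at least $1-\delta$.

Mark each $i$ independently with probability $q(s_i,a_i)/(C^\star d_\cD(s_i,a_i))$. We use the matrix Chernoff bound~\cite{tropp}: if independent positive semidefinite $d\times d$ matrices have norm at most $R$ and their sum has mean $n^\star I$, then the sum is at least $n^\star I/2$ except with probability $de^{-n^\star/(8R)}$. Apply it to the marked matrices $M_q^{-1/2}\phi_i\phi_i^\top M_q^{-1/2}$, together with $n^\star\zeta M_q^{-1}$ split into small deterministic pieces. With probability at least $1-\delta/2$,
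\[
\sum_{i\text{ marked}}\phi_i\phi_i^\top+n^\star\zeta I\succeq\tfrac12n^\star M_q .
\]
At most $2n^\star$ indices are marked, except with probability $e^{-n^\star/3}\le\delta/2$.

Removing any $U\in\mathcal U$ lowers the left side by at most $B'RM_q\preceq n^\star M_q/8$. Let $\nu$ be uniform on the remaining marked indices, or arbitrary on $[N]\setminus U$ if there are none. Then $2\Sigma(\nu)+\zeta I\succeq\frac38M_q$, and hence $\Sigma(q)\preceq6(\Sigma(\nu)+\zeta I)$. \qed

\subsection{Proof of Corollary~\ref{cor:adapt}}

Keep $\zeta$, $\mathcal U$ and $\hat p$ as defined for the total budget $B$. For $j\ge1$, let $\kappa_j=2^j$, $B_j=\lfloor B/(4j^2)\rfloor$ and $\delta_j=\delta/(4j^2)$. For each $j$ with $B_j\ge12(d+\log(1/\delta_j))$, run VRL with these parameters to obtain a flow $\hat x_j$. This uses fewer than $B/2$ labels. If no $j$ qualifies, return any policy.

Label an exchange design of size $n'=\lfloor B/2\rfloor$. By Lemma~\ref{lem:design}, it estimates $F(\hat x_j)$ to within
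\[
\Delta_j=\sigma_r\sqrt{24\kappa_jd\log(2/\delta_j)/n'}
\]
except with probability $\delta_j$. Select the flow $\hat x$ that maximizes its estimate minus $\Delta_j$. Then $F(\hat x)\ge F(\hat x_j)-2\Delta_j$ for every qualifying $j$. The total failure probability is at most $\delta/5+\frac95\sum_j\delta_j\le\delta$.

Given $\kappa$, take $j=\lfloor\log_2\kappa\rfloor+1$. If $j$ qualifies, the proof of Theorem~\ref{thm:main} gives
\[
\max_{\cX_\kappa}F-F(\hat x)\le Cj^{3/2}\sigma_r\sqrt{\kappa d(\min\{d,\log A\}+L)/B},
\]
and Proposition~\ref{prop:red} applies. Otherwise $B\le Cj^2(d+L+\log(4j^2))$. Since $\sigma_r\ge1/2$, the claimed bound then exceeds $H$ for a large enough constant. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{A common construction}

Both families below use features and reward parameters
\[
\phi=(1,e,z)/\sqrt3,\qquad\theta^\star=\sqrt3\,(1/2,0,\vartheta),
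\]
padded with zeros to dimension $d$. Here $\|z\|_2\le1$, and $e$ is a standard basis vector that selects one of at most $d/3$ fixed next-state distributions. So $\omega$ satisfies Definition~\ref{def:lin}, and $r=1/2+z^\top\vartheta$. We will have $|z^\top\vartheta|\le1/2$ and $\|\vartheta\|_2^2\le(d-2)/4$. Hence $r\in[0,1]$ and $\|\theta^\star\|_2\le\sqrt d$.

Put $\kappa'=\max\{1,\kappa-1\}\ge\kappa/2$. For each pair with features $(1,e,z)/\sqrt3$, add two unreachable states whose actions have features $(1,e,\pm z/\sqrt{\kappa'})/\sqrt3$. The dataset consists of the same number of transitions, greater than $B$, from each added state.

If $\kappa\le2$, every original feature vector occurs in the dataset. If $\kappa>2$, use
\[
(a_1+a_2)^2\le(1+\kappa')(a_1^2+a_2^2/\kappa')=\frac\kappa2\sum_\pm\bigl(a_1\pm a_2/\sqrt{\kappa'}\bigr)^2 .
\]
It shows that each original $\phi\phi^\top$ is at most $\kappa$ times the average of its two added counterparts. In both cases every occupancy is $\kappa$-covered, in both query models.

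The original features lie in the span of the logged ones, and $\beta_\off$ grows only logarithmically in $N$. So $\sup_\pi\Gamma_\off(\pi)\to0$ as the number of copies grows. The law of $\cD$ does not depend on $\vartheta$.

Write $\varsigma^2=\kappa'\sigma_r^2$. After a known rescaling, a query associated with $z$ returns a sample from $\mathcal N(z^\top\vartheta,\varsigma^2)$. We prove three lower bounds, with $\min\{d,\log A\}$, $L$ and $\log d$ respectively under the square root. The last applies only to single-batch strategies. Taking the largest applicable bound proves the theorem.

\subsection{Dependence on the number of actions}

Let $k=\min\{\lfloor\log_2A\rfloor,d-2\}$ and $n=\lfloor(d-2)/k\rfloor$. There are $n$ original states, and the initial state and every next state are uniform among them. Actions are vectors $a\in\{\pm1\}^k$, with duplicates if $A>2^k$. At state $s$, the vector $z(s,a)\in\R^{nk}$ equals $a/\sqrt k$ in block $s$ and zero elsewhere. For $\epsilon\in\{\pm1\}^{n\times k}$, set
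\[
\vartheta=\Delta\epsilon/\sqrt k,\qquad\Delta^2=\min\{1/4,\ nk^2\varsigma^2/(16B)\}.
\]
Let $Y\in[0,1]$ be the probability that $a_l\ne\epsilon_{sl}$ when $(s,a)\sim d^{\hat\pi}$ and $l$ is uniform on $[k]$. Then $\SubOpt=2H\Delta Y$.

Let $N_s$ count the queries associated with state $s$. By the chain rule, flipping $\epsilon_{sl}$ changes the law of the interaction by KL divergence $2\Delta^2\E_\epsilon N_s/(k^2\varsigma^2)$. The average over $(s,l)$ is at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Under two parameters that differ only in $\epsilon_{sl}$, the expected error probabilities at $(s,l)$ sum to at least one minus the total variation distance. Averaging gives $\E_\epsilon Y\ge3/8$ for some $\epsilon$. For this $\epsilon$, we have $\Pr(Y\ge1/8)\ge2/7>\delta$. On that event $\SubOpt\ge H\Delta/4$. Since $nk\ge(d-2)/2$, this is the first bound.

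\subsection{Dependence on the confidence}

Let $K=2^h$ be the largest power of two with $K\le d/6$. Then $K\ge32$ and $K>d/12$. The original states form a binary tree with $K$ absorbing leaves, and the process starts at the root. At an internal node, each action selects one of the two children, and both children can be selected. Set $z=0$ at internal nodes and $z=e_j\in\R^K$ at leaf $j$. This uses $2K-1\le d/3$ next-state distributions and $3K\le d$ coordinates.

Let $P_0$ and $P_j$ be the laws of the interaction under $\vartheta=0$ and $\vartheta=\Delta e_j$. Let $N_j$ count the queries associated with leaf $j$. Let $E_j$ be the event that $\hat\pi$ reaches leaf $j$ with probability above $1/2$. These events are disjoint. Since $H\ge\log_2d\ge h$, we have $\gamma^h\ge1/4$. Thus $\SubOpt\ge H\Delta/8$ on $E_j^c$ under $P_j$.

Take $\Delta^2=\min\{1/4,\ K\varsigma^2L/(12B)\}$. Some $j$ satisfies $P_0(E_j)+\E_0N_j/B\le2/K$. For this $j$, we have $P_0(E_j^c)\ge1/2$ and
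\[
\mathrm{KL}(P_0\|P_j)=\frac{\Delta^2\E_0N_j}{2\varsigma^2}\le\frac L{12}.
\]
If $P_j(E_j^c)\le\delta$, data processing would give $\mathrm{KL}(P_0\|P_j)\ge L/2-\log2\ge L/6$. Hence $P_j(E_j^c)>\delta$, which is the second bound.

\subsection{Single-batch strategies}

Use the same tree with $\Delta^2=\min\{1/4,\ K\varsigma^2\log(K/2)/(4B)\}$. Condition on the dataset and the batch, whose law does not depend on $\vartheta$. The set $I=\{j:N_j\le2B/K\}$ has at least $K/2\ge16$ elements. For $j\in I$, we have $\mathrm{KL}(P_j\|P_0)\le\frac14\log(K/2)$. Fano's inequality gives
\[
\frac1{|I|}\sum_{j\in I}P_j(E_j)\le\frac{\frac14\log(K/2)+\log2}{\log|I|}\le\frac12 .
\]
Thus $K^{-1}\sum_jP_j(E_j^c)\ge1/4$, and this remains true without the conditioning. Some $j$ therefore has $P_j(E_j^c)\ge1/4>\delta$, which is the third bound. \qed

\section{Limitations}

We assume finite state and action spaces and a known initial distribution. Our guarantees concern specific strategies with their own planner, whereas \eqref{eq:old} applies to any selection rule and any backbone that meets its offline guarantee. The output is a mixture of policies. We do not know how to fit the model of Appendix~\ref{app:model} in polynomial time, and we report no experiments.

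Optimality is claimed for the label term only, and the lower bound requires $H\ge\log_2d$. When $\sigma_r<1/2$ and $2d\le B<d(d+L)$, Theorem~\ref{thm:batch} still applies, but it can exceed the adaptive lower bound by a factor of order $\sqrt{\log d}$.

\end{document}
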